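\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\bd}{\mathfrak{b}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Capacity Control Makes Misspecified Bayesian Updating Converge\\
If and Only If the Data Are Bernoulli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With independent data, the usual way to make a posterior over wrong hypotheses
settle on the least wrong ones is to confine the prior to sieves of sub-linear
metric entropy. For dependent data, Shalizi (2009) relied instead on an
assumption about random convergence times, and asked whether an entropy
condition could replace it. This paper determines the sources for which it can.
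The hypotheses may have unbounded memory, provided that one observation changes
the log-likelihood by at most a constant $L$. On a finite alphabet, the entropy
condition guarantees convergence for all such models if and only if the source
is Bernoulli in Ornstein's sense, that is, a stationary function of IID noise.
For every ergodic source, the worst-case excess divergence rate of the
posterior lies between $L$ and $2L$ times the $\bar d$-distance from the source
to the Bernoulli processes, and both constants are sharp. The positive half
needs no mixing rate, holds on general alphabets, and includes an almost-sure
large deviations principle and a test of convergence computable from the data.
For non-Bernoulli sources with trivial tail, such as random walk in random
scenery, the failure already occurs with stationary hidden Markov hypotheses.
If the hypotheses are restricted to bounded Markov order but may vary in time,
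the dividing line is the Kolmogorov property instead.
\end{abstract}

\section{Introduction}

A Bayesian learner sees $X_1,X_2,\ldots$, drawn from a stationary ergodic
process $P$, and updates a prior $\Pi_0$ on a space $\Theta$ of hypotheses,
none of which need be $P$. Let $J(\theta)$ be the amount by which the
divergence rate of $\theta$ from $P$ exceeds the best rate the prior allows.
One hopes that the posterior $\Pi_t$ will gather where $J$ is small. When
$\Theta$ is infinite-dimensional this can fail even for IID data, because among
very many bad hypotheses some will fit by luck \cite{GL}. The standard remedy
is capacity control: apart from a set of negligible prior mass, there should be
only $e^{o(t)}$ distinguishable hypotheses at sample size $t$. How much
dependence in the data can this remedy tolerate?

For IID data the theory is mature. It runs from Schwartz \cite{Schwartz} to the
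entropy conditions of Barron, Schervish and Wasserman \cite{BSW}, and, under
misspecification, from Berk \cite{Berk} to Kleijn and van der Vaart \cite{KvdV}
and Zhang \cite{Zhang}. Shalizi \cite{Shalizi} took up dependence and
misspecification together. He used Egorov's theorem to build a sieve, and then
assumed (his Assumption 6) that the integrated likelihood on the $t$-th set of
the sieve has converged by time $t$. He asked for a metric entropy condition to
use in its place, and for a way of checking convergence from the sample. He
also doubted that conditions on the prior alone could be enough.

Later work has gone in two directions. Arbitrary ergodic data can be handled
when $\Theta$ is compact and the model is suitably continuous \cite{MMN,SM}.
This parallels the uniform laws that hold under all ergodic sampling for
classes of bounded complexity \cite{AN,vH}. Arbitrary $\Theta$ is handled by
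Mildner \cite{Mildner}, whose theorems assume an exponential bound on the prior
mass of the hypotheses that are currently lucky. (Mildner also reports errors in
the proofs of \cite{Shalizi}. Nothing below relies on those proofs.) Neither
direction identifies the sources for which an entropy condition is enough.

This paper identifies them, for models in which changing one observation moves
the log-likelihood by at most $L$. Such models may have arbitrarily long
memory; any process observed through a noisy channel is an example. Take a
finite alphabet, and let $\mathcal{E}_L(P)$ be the largest value of $J$ at
which a capacity-controlled posterior can persist. Let $\bd(P)$ be Ornstein's
$\bar d$-distance from $P$ to the Bernoulli processes. The main result (Theorem
\ref{thm:main}) is that, for every stationary ergodic $P$,
\[
L\,\bd(P)\;\le\;\mathcal{E}_L(P)\;\le\;2L\,\bd(P).
\]
So capacity control works exactly when $P$ is Bernoulli. Whether it works
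depends only on the isomorphism class of the source, and rates of mixing play
no part.

The upper bound comes from a form of Egorov's theorem in which the exceptional
set of hypotheses is random and exponentially small (Theorem
\ref{thm:egorov}). This gives posterior convergence and large deviations
(Theorem \ref{thm:ldp}), under conditions which for time-homogeneous models
involve the prior alone. With no entropy condition at all, it gives a
certificate of convergence that can be computed from the sample (Theorem
\ref{thm:check}). The lower bound comes from a prior under which the posterior
almost surely abandons the best hypothesis for good (Theorem \ref{thm:fail}).
The same construction locates the Kolmogorov processes, one step lower in the
ergodic hierarchy (Theorem \ref{thm:K}).

The main borrowed idea is that Bernoulli processes are characterized by
concentration of measure. This is Thouvenot's extremality \cite{Thouvenot} and
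the almost blowing-up property of Marton and Shields \cite{MS}. Theorem
\ref{thm:egorov} is an almost-sure, quantitative relative of one half of that
characterization, and Lemma \ref{lem:tickets} is modeled on the other half.
Nobel and Dembo \cite{ND} earlier transferred uniform laws from IID to
$\beta$-mixing data without any rate, and the use of many bad hypotheses, one
of which is lucky, follows Gr\"unwald and Langford \cite{GL}. A failure of
concentration, however, only supplies an unrelated family of sets for each
sample size. Most of the work below goes into turning it into one fixed prior,
of sub-linear entropy, on hypotheses which can be taken to be stationary.

\section{Preliminaries and Notation}

The observations are the positive-time part of a two-sided stationary ergodic
process $X$, with law $P$ and values in a complete separable metric space
$(\Xi,\rho)$. Fix $o\in\Xi$ and $p\ge1$, and suppose that
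$\kappa\equiv(\E\rho(X_0,o)^p)^{1/p}$ is finite. For $x,y\in\Xi^t$ put
\[
\rho_t(x,y)=\Big(\frac1t\sum_{i=1}^t\rho(x_i,y_i)^p\Big)^{1/p},\qquad
|x|_t=\rho_t\big(x,(o,\ldots,o)\big).
\]
By the \emph{finite case} I mean that $\Xi$ is finite, $\rho$ is the discrete
metric, $p=1$, and densities are probabilities. Then $t\rho_t$ is the Hamming
distance.

A hypothesis $\theta$ is a process law, not necessarily stationary, with
densities $f_\theta(x_1^t)$ jointly measurable in $\theta$ and $x_1^t$. Its
loss, empirical loss and expected loss per observation are
\[
\ell_t(\theta,x)=-\tfrac1t\log f_\theta(x_1^t),\qquad
\hat c_t(\theta)=\ell_t(\theta,X),\qquad c_t(\theta)=\E\,\hat c_t(\theta).
\]
Integrals over $\Theta$ are written $\Pi(g)$, with sets standing for their
indicators, so that
\[
\Pi_t(A)=\Pi_0(Ae^{-t\hat c_t})\big/\Pi_0(e^{-t\hat c_t}).
\]
When $c(\theta)=\lim_t c_t(\theta)$ exists, define
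\[
c(A)=\essinf_{\theta\in A}c(\theta),\qquad
J(\theta)=c(\theta)-c(\Theta),\qquad J(A)=c(A)-c(\Theta),
\]
the essential infimum being taken under $\Pi_0$. If $P$ has a finite entropy
rate $h_P$, the Kullback-Leibler divergence rate of $\theta$ is
$c(\theta)-h_P$, and $J$ agrees with the $J$ of \cite{Shalizi}. Working with
$c$ means that $P$ need not have densities.

\paragraph{Bernoulli and Kolmogorov sources.}
A process $Y$ is \emph{Bernoulli} if it has a representation
$Y_t=\phi((W_{t+i})_{i\in\mathbb Z})$, with $W$ IID uniform on $[0,1]$ and
$\phi$ measurable. Define
\[
\bd(P)=\inf\big(\E\rho(X_0,Y_0)^p\big)^{1/p},
\]
the infimum being over jointly stationary pairs $(X,Y)$ with $Y$ Bernoulli. In
the finite case this is the $\bar d$-distance to the Bernoulli processes. They
form a $\bar d$-closed set, by a theorem of Ornstein \cite{Ornstein,Shields}, so
there $\bd(P)=0$ if and only if $P$ is Bernoulli.

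Still in the finite case, let $P_m$ be the law of $X_1^m$. Let
$\bar d_m(\mu,\nu)$ be the least expected value of $\rho_m$ under a coupling of
$\mu$ and $\nu$, and set
\[
v_m=\E\,\bar d_m\big(P(X_1^m\in\cdot\mid X_{-\infty}^0),\,P_m\big),\qquad
v(P)=\limsup_{m\to\infty}v_m .
\]
The condition $v(P)=0$ is Ornstein's very weak Bernoulli property. Lemma
\ref{lem:vb} in the appendix shows that $\bd(P)\le v(P)$. Finally, $P$ is
\emph{Kolmogorov} if the tail field $\bigcap_g\sigma(X_{-\infty}^{-g})$ is
trivial. Every $\alpha$-mixing source is Kolmogorov, and every Kolmogorov
source is mixing in the sense of ergodic theory.

\subsection{Examples}\label{sec:examples}

Three sources will serve as illustrations. The first is the even process used
in \cite{Shalizi}. It is a function of an irreducible aperiodic finite Markov
chain, and all such functions are Bernoulli \cite{FO}. The second is a linear
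process $X_t=\sum_jb_j\xi_{t-j}$, with centered, square-integrable IID
innovations and $\sum b_j^2<\infty$. It is Bernoulli by definition, however
slowly its correlations decay. The third is random walk in random scenery. Here
the integers are colored by fair coin tosses, a simple random walk moves over
them, and $X_t$ records the current step and the color underfoot. This source
is Kolmogorov \cite{Meilijson} but not Bernoulli \cite{Kalikow}.

There are also two models. In the \emph{hidden Markov model}, $\Xi$ is finite
and a hypothesis is a stationary hidden Markov process with some number $k$ of
states. Its transition probabilities are at least $e^{-k}$, and its emission
probabilities are at least a fixed $\delta>0$. The prior probability of $k$ is
$O(e^{-k^3})$.

In the \emph{autoregressive model}, $\Xi=\mathbb R$, $o=0$ and $p=2$. A
hypothesis is a real polynomial $\psi(z)=\sum_{j\le k}\psi_jz^j$, with
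$|\psi|\le M$ on the unit circle and $\psi_0\ge1/M$. It asserts that the
variables $\sum_j\psi_jX_{t-j}$, with pre-sample values set to zero, are IID
standard Gaussian. The order $k$ has a Poisson prior.

In both models the prior given $k$ is arbitrary. It may live on any
sub-family, however badly misspecified.

\subsection{Assumptions}

The first assumption limits the influence of individual observations.

\begin{assumption}\label{a:stable}
There are constants $L$ and $B$ such that, for all $\theta$, $t$ and
$x,y\in\Xi^t$, we have $|\ell_t(\theta,(o,\ldots,o))|\le B$ and
\[
|\ell_t(\theta,x)-\ell_t(\theta,y)|\le L\rho_t(x,y)\,(1+|x|_t+|y|_t)^{p-1}.
\]
\end{assumption}

It follows that $c_t(\theta)$ is bounded uniformly in $\theta$ and $t$. By the
ergodic theorem, so is $\hat c_t(\theta)$, almost surely.

In the finite case the assumption says that changing one symbol changes the
probability of a word by a factor of at most $e^L$. Call a law with this
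property \emph{$L$-stable}. Marginals, independent concatenations and mixtures
of $L$-stable laws are $L$-stable. Under such a law, each symbol has
conditional probability at least $e^{-L}/|\Xi|$ given its predecessors. So in
the finite case I take $B=L+\log|\Xi|$, and each symbol contributes between $0$
and $B$ to the total loss.

The second assumption is asymptotic equipartition, as in \cite{Shalizi}.

\begin{assumption}\label{a:aep}
For each $\theta$, the limit $c(\theta)=\lim_tc_t(\theta)$ exists, and
$\hat c_t(\theta)\to c(\theta)$ almost surely.
\end{assumption}

The third is capacity control. It contains no random quantities.

\begin{assumption}\label{a:sieve}
There are measurable sets $G_t\subseteq\Theta$ such that:
\begin{enumerate}
\item $t^{-1}\log\Pi_0(G_t^c)\to-\infty$;
\item for each finite $\Xi_0\subseteq\Xi$ and $\epsilon>0$, $G_t$ can be
covered by $e^{o(t)}$ sets of diameter at most $\epsilon$ in the pseudo-metric
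$\max_{x\in\Xi_0^t}|\ell_t(\theta,x)-\ell_t(\theta',x)|$;
\item $\sup_{\theta\in G_t}|c_t(\theta)-c(\theta)|\to0$.
\end{enumerate}
\end{assumption}

A prior, together with its model, is \emph{admissible} if it satisfies
Assumptions \ref{a:stable}--\ref{a:sieve}.

\emph{Comment:} The source enters only through Assumption \ref{a:aep} and the
last part of Assumption \ref{a:sieve}. For time-homogeneous models it can be
removed from these too. Define the \emph{memory} of a hypothesis by
\[
a(\theta)=\sup_{x,y}\,|\log f_\theta(xy)-\log f_\theta(x)-\log f_\theta(y)|,
\]
the supremum being over all pairs of finite words. If $a(\theta)<\infty$, then
Kingman's subadditive ergodic theorem gives Assumption \ref{a:aep}, and
Fekete's lemma gives
\begin{equation}\label{eq:bias}
|c_t(\theta)-c(\theta)|\le a(\theta)/t ,
\end{equation}
whatever $P$ may be. Call a prior \emph{regular} if it satisfies Assumption
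\ref{a:stable} and the first two parts of Assumption \ref{a:sieve}, with $a$
finite everywhere and $\sup_{G_t}a=o(t)$. Regularity is a property of the prior
and model alone, and it implies admissibility for every source.

\subsubsection{Verification of Assumptions for the Examples}

In the hidden Markov model, conditioning on the hidden path shows that every
hypothesis is $\log(1/\delta)$-stable. Transition probabilities and stationary
probabilities both lie in $[e^{-k},1]$, so $a(\theta)\le k$. Let
$G_t=\{k\le t^{2/5}\}$, whose complement has mass $O(e^{-t^{6/5}})$. Rounding
the logarithms of the initial, transition and emission probabilities gives a
cover of $G_t$ by $\exp O(t^{4/5}\log t)$ sets. The prior is therefore regular.

In the autoregressive model,
\[
\ell_t(\theta,x)=\frac{\|\Psi x\|^2}{2t}-\log\psi_0+\frac12\log2\pi,
\]
where $\Psi$ is a triangular Toeplitz matrix of operator norm at most $M$. This
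gives Assumption \ref{a:stable} with $L=M^2/2$. After the first $k$ terms the
residuals are stationary, which gives Assumption \ref{a:aep} and
$|c_t-c|\le M^2\kappa^2k/t$. Let $G_t=\{k\le t/\sqrt{\log t}\}$. The Poisson
tail gives the first part of Assumption \ref{a:sieve}. The pseudo-metric in the
second part is at most a constant times the supremum norm of $\psi-\psi'$, and
a ball in a $(k+1)$-dimensional normed space has $\epsilon$-entropy $O(k)$. So
the prior is admissible for every source with finite variance.

\section{Results}

The six theorems are stated first and proved in the subsections that follow.
The first three are positive and hold on general alphabets. The last three
concern the finite case and show that the positive results cannot be extended.
Write
\[
\Delta=2L\,\bd(P)\,\big(1+2\kappa+\bd(P)\big)^{p-1}.
\]
Thus $\Delta=0$ for Bernoulli sources, and $\Delta=2L\,\bd(P)$ in the finite
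case.

\begin{theorem}\label{thm:egorov}
Make Assumption \ref{a:stable}. For each $\epsilon>0$ there is a $\gamma>0$,
not depending on the prior, such that almost surely, for all large $t$,
\begin{equation}\label{eq:egorov}
\Pi_0\big(|\hat c_t-c_t|>\Delta+\epsilon\big)\le e^{-\gamma t}.
\end{equation}
If sets $G_t$ satisfy the second part of Assumption \ref{a:sieve}, then almost
surely
\begin{equation}\label{eq:ulln}
\limsup_{t\to\infty}\ \sup_{\theta\in G_t}|\hat c_t(\theta)-c_t(\theta)|\le\Delta .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:ldp}
Let the prior be admissible. With probability 1, simultaneously for all $A$
with $\Pi_0(A)>0$,
\begin{equation}\label{eq:ldp}
\limsup_{t\to\infty}\Big|\frac1t\log\Pi_t(A)+J(A)\Big|\le\Delta .
\end{equation}
In particular, if $P$ is Bernoulli then $t^{-1}\log\Pi_t(A)\to-J(A)$. In that
case the average predictive loss $-t^{-1}\log\Pi_0(e^{-t\hat c_t})$ also
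converges, to $c(\Theta)$.
\end{theorem}

For the next theorem, let $\eta_t\in(0,1]$ be a learning rate, possibly
depending on the data, with $t\eta_t\to\infty$. Let $\Pi_t^\eta$ have density
proportional to $f_\theta(X_1^t)^{\eta_t}$ with respect to $\Pi_0$, and let
$I_t$ be the Kullback-Leibler divergence $D(\Pi_t^\eta\|\Pi_0)$. The ordinary
posterior is the case $\eta_t=1$.

\begin{theorem}\label{thm:check}
Let $P$ be Bernoulli and make Assumptions \ref{a:stable} and \ref{a:aep}.
Suppose that $c-c_t\le\bar a/t$ for a function $\bar a\ge0$ with
$\Pi_0(e^{\lambda\bar a})<\infty$ for some $\lambda>0$. Then almost surely
$\Pi_t^\eta(J)\to0$ along every sequence of times on which $I_t/t\to0$. If
$\eta_t\to0$, then $I_t/t\to0$ along the whole sequence.
\end{theorem}

\begin{theorem}\label{thm:fail}
In the finite case, let $0<\epsilon<Lv(P)$. There is an admissible prior on
countably many $L$-stable hypotheses, one of which, $\theta_0$, has prior
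probability $1/2$, such that $J(\theta)\ge Lv(P)-\epsilon$ for every
$\theta\ne\theta_0$, and yet
\[
\limsup_{t\to\infty}\frac1t\log\Pi_t(\theta_0)<0\quad\text{almost surely.}
\]
If $P$ is Kolmogorov, the prior can be taken to be regular, with every
hypothesis a function of a stationary finite Markov chain whose transition
probabilities are all positive.
\end{theorem}

Let $\mathcal{E}_L(P)$ be the infimum of those $u>0$ for which
$\Pi_t(J>u)\to0$ almost surely under every admissible prior on $L$-stable
hypotheses.

\begin{theorem}\label{thm:main}
In the finite case, for every stationary ergodic $P$ and every $L>0$,
\[
L\,\bd(P)\le Lv(P)\le\mathcal{E}_L(P)\le2L\,\bd(P).
\]
Moreover, the following are equivalent, all hypotheses being $L$-stable.
\begin{enumerate}
\item[(a)] $P$ is Bernoulli.
\item[(b)] For every prior and every $\epsilon>0$, there is a $\gamma>0$ such
that $\Pi_0(|\hat c_t-c_t|>\epsilon)\le e^{-\gamma t}$ eventually, almost
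surely.
\item[(c)] For every admissible prior and every $A$ with $\Pi_0(A)>0$,
$t^{-1}\log\Pi_t(A)\to-J(A)$ almost surely.
\item[(d)] For every admissible prior and every $\epsilon>0$,
$\Pi_t(J>\epsilon)\to0$ in probability.
\end{enumerate}
If $P$ is Kolmogorov, then ``admissible prior'' may be replaced throughout by
``regular prior on stationary hidden Markov processes''.
\end{theorem}

Say that a model has \emph{bounded order} if, for some $k$, every hypothesis is
a Markov chain of order $k$, with transition probabilities that may depend on
time.

\begin{theorem}\label{thm:K}
In the finite case, fix $L>0$ and restrict (c) and (d) to models of bounded
order. Then each of them holds if and only if $P$ is Kolmogorov.
\end{theorem}

\subsection{An Exponential Form of Egorov's Theorem}

Under a Bernoulli source, the probability that a given hypothesis is lucky need
not be exponentially small. A renewal process with heavy-tailed gaps shows
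this. But the slowly decaying part of the fluctuation can be bounded by a
single ergodic average, the same for every hypothesis, and what remains is
exponentially concentrated.

\begin{lemma}\label{lem:approx}
Make Assumption \ref{a:stable} and fix $\epsilon>0$. Then $X$ can be coupled to
a process $Y$, taking values in a finite set $\Xi_0$, so that
$D_t(\theta)=\ell_t(\theta,Y)-\E\ell_t(\theta,Y)$ has the following properties.
\begin{enumerate}
\item Almost surely, for all large $t$ and all $\theta$,
$|\hat c_t(\theta)-c_t(\theta)|\le\Delta+\epsilon+|D_t(\theta)|$.
\item For some $\gamma>0$ and all $\theta$ and $t$,
$\Pr(|D_t(\theta)|>\epsilon)\le2e^{-2\gamma t}$.
\end{enumerate}
\end{lemma}

\textsc{Proof:} Choose $d>\bd(P)$ with $2Ld(1+2\kappa+d)^{p-1}<\Delta+\epsilon$.
Take a stationary coupling of $X$ with a Bernoulli process $Y$ such that
$\E\rho(X_0,Y_0)^p<d^p$. Adjoin the noise $W$ generating $Y$, conditionally
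independently of $X$ given $Y$, so that $(X,W)$ is stationary. Finite-valued
functions of finitely many coordinates are dense in $L^p$, so we may suppose
that $Y_t=\phi(W_{t-k}^{t+k})\in\Xi_0$. Since $X$ and $W$ are each ergodic,
almost every ergodic component of $(X,W)$ has the same two marginals. Passing
to a suitable component, we may also suppose that $(X,W)$ is ergodic.

By Assumption \ref{a:stable},
\[
\sup_\theta|\ell_t(\theta,X)-\ell_t(\theta,Y)|\le
L\rho_t(X,Y)\big(1+2|X|_t+\rho_t(X,Y)\big)^{p-1}.
\]
The right-hand side converges almost surely to a limit no greater than
$Ld(1+2\kappa+d)^{p-1}$. By H\"older's inequality its expectation obeys the
same bound. Adding the two bounds proves the first property.

For the second, let $H$ be the Hamming distance. On $\Xi_0^t$,
\[
|\ell_t(\theta,x)-\ell_t(\theta,y)|\le C\big(H(x,y)/t\big)^{1/p}
\le\epsilon/2+C'H(x,y)/t,
\]
with constants free of $\theta$ and $t$. Hence the function
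\[
g(x)=\min_{y\in\Xi_0^t}\big[\ell_t(\theta,y)+C'H(x,y)/t\big]
\]
lies between $\ell_t(\theta,x)-\epsilon/2$ and $\ell_t(\theta,x)$. It follows
that $D_t(\theta)$ is within $\epsilon/2$ of $g(Y)-\E g(Y)$. Now $g(Y)$ depends
on $t+2k$ independent variables, each of which can change it by at most
$C'(2k+1)/t$. The bounded differences inequality \cite{McDiarmid} completes the
proof. $\Box$

\medskip
\textsc{Proof of Theorem \ref{thm:egorov}:} By Fubini's theorem,
$\E\,\Pi_0(|D_t|>\epsilon)\le2e^{-2\gamma t}$. By Markov's inequality and the
Borel-Cantelli lemma, $\Pi_0(|D_t|>\epsilon)\le e^{-\gamma t}$ eventually,
almost surely. This gives \eqref{eq:egorov} with $2\epsilon$ in place of
$\epsilon$.

Next, cover $G_t$ by $e^{o(t)}$ sets of diameter at most $\epsilon$ on
$\Xi_0^t$, and pick a point in each. By the union bound and Borel-Cantelli,
eventually $|D_t|\le\epsilon$ at all the chosen points. Within each set $D_t$
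varies by at most $2\epsilon$. So the left side of \eqref{eq:ulln} is at most
$\Delta+4\epsilon$, and $\epsilon$ was arbitrary.

Both conclusions are measurable statements about $X$ alone, since the supremum
in \eqref{eq:ulln} is continuous in $X_1^t$. They therefore do not depend on
the coupling. $\Box$

\subsection{Convergence and Large Deviations of the Posterior}

The lower bound on integrated likelihoods is the familiar argument of
\cite{BSW,Shalizi}.

\begin{lemma}\label{lem:fatou}
Under Assumption \ref{a:aep}, almost surely, for every $A$ with $\Pi_0(A)>0$
and every sequence $\lambda_t\to\infty$,
\[
\liminf_{t\to\infty}\lambda_t^{-1}\log\Pi_0(Ae^{-\lambda_t\hat c_t})\ge-c(A).
\]
\end{lemma}

\textsc{Proof:} By Fubini's theorem it is almost sure that $\hat c_t\to c$ at
$\Pi_0$-almost every $\theta$. On that event,
$\exp\{\lambda_t(c(A)+\epsilon-\hat c_t)\}\to\infty$ almost everywhere on
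$A\cap\{c<c(A)+\epsilon\}$. This set has positive mass, so the integral over it
diverges, by Fatou's lemma. $\Box$

\medskip
\textsc{Proof of Theorem \ref{thm:ldp}:} By \eqref{eq:ulln} and the third part
of Assumption \ref{a:sieve}, $\hat c_t\ge c-\Delta-o(1)$ uniformly on $G_t$.
Off $G_t$, $\hat c_t$ is at least bounded. Hence
\[
\Pi_0(Ae^{-t\hat c_t})\le e^{-t(c(A)-\Delta-o(1))}+e^{O(t)}\Pi_0(G_t^c),
\]
and the last term decays faster than any exponential. Together with Lemma
\ref{lem:fatou}, this puts every limit point of
$t^{-1}\log\Pi_0(Ae^{-t\hat c_t})$ in the interval $[-c(A),-c(A)+\Delta]$.
Apply this to $A$ and to $\Theta$, and subtract. $\Box$

\subsection{Checking Convergence from the Sample}

The quantity $I_t$ depends only on the prior and the data. The proof that it
controls the posterior is of PAC-Bayesian type \cite{McAllester}, with
\eqref{eq:egorov} in the role usually played by a moment generating function.

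\medskip
\textsc{Proof of Theorem \ref{thm:check}:} Start from
\[
\Pi_t^\eta(c)\le\Pi_t^\eta(\hat c_t)+\Pi_t^\eta(c_t-\hat c_t)+\Pi_t^\eta(\bar a)/t .
\]
Since
$0\le I_t=-t\eta_t\Pi_t^\eta(\hat c_t)-\log\Pi_0(e^{-t\eta_t\hat c_t})$, Lemma
\ref{lem:fatou} shows that the first term is at most $c(\Theta)+o(1)$.

For the other two terms, use the inequality
$\Pi_t^\eta(g)\le I_t+\log\Pi_0(e^g)$. Let
$A_t=\{|\hat c_t-c_t|>\epsilon\}$. Taking $g=\gamma t\mathbf 1_{A_t}$ and using
\eqref{eq:egorov} gives $\Pi_t^\eta(A_t)\le(I_t+\log2)/\gamma t$ for large $t$.
As $c_t-\hat c_t$ is bounded, the second term is at most $\epsilon+o(1)$ when
$I_t/t\to0$. Taking $g=\lambda\bar a$ shows that the third term is then $o(1)$.
Since $J\ge0$ almost everywhere and $\epsilon$ is arbitrary,
$\Pi_t^\eta(J)\to0$.

The last assertion holds because
$I_t\le2t\eta_t\sup_\theta|\hat c_t(\theta)|$. $\Box$

\emph{Remark:} Lowering the learning rate is a known cure for misspecification
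with IID data \cite{Zhang,Safe}. The theorem shows that, for Bernoulli data, the
schedule need not be tuned to the strength of the dependence.

\subsection{Lucky Hypotheses from Non-Bernoulli Sources}

From here on I work in the finite case. The past of a stationary process
carries only $o(m)$ nats of information about the next $m$ symbols. If the
process is not Bernoulli, that little information still shifts a positive
fraction of those symbols. The first step converts this shift into a short list
of laws which are all equally bad on average, but one of which usually fits
well.

Say that $P$ \emph{offers the advantage} $w>0$ if, for infinitely many $m$,
there are a finite-valued function $U$ of $X_{-\infty}^0$ and functions
$\Phi_u$ on $\Xi^m$, each 1-Lipschitz for the Hamming distance, such that
\[
\E\Phi_u(X_1^m)=0\ \text{ for each fixed }u,\qquad
\E\Phi_U(X_1^m)\ge m(w-o(1)).
\]
If $v(P)>0$, then $P$ offers the advantage $v(P)$. Indeed, by
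Kantorovich-Rubinstein duality, $m\bar d_m(\mu,P_m)$ is the maximum of
$\mu(\Phi)$ over the polytope of 1-Lipschitz functions with $P_m(\Phi)=0$. Take
$\mu$ to be the conditional law given the past, and let $U$ index the first
vertex at which the maximum is attained.

For a law $q$ on $\Xi^n$ and a finite set $\cQ$ of such laws, write
\[
c(q)=\frac1n\E\big[-\log q(X_1^n)\big],\qquad
c_*(\cQ)=\frac1n\E\Big[\min_{q\in\cQ}\big(-\log q(X_1^n)\big)\Big].
\]
To cope with periodicities in $P$, blocks will be laid out along an
\emph{$m$-grid}. This is a non-random sequence $0=s_0<s_1<\cdots$, with gaps $m$
or $m+1$ and $s_j/j\to m+\frac12$, such that the following holds almost surely.
Along every arithmetic progression of indices $j$, the empirical distribution
of the blocks $X_{s_j+1}^{s_j+m}$ converges to $P_m$. Grids exist by Lemma
\ref{lem:grid}. Positions lying in no block are called \emph{fillers}.

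\begin{lemma}\label{lem:tickets}
Suppose $P$ offers the advantage $w$. For each $\epsilon>0$ there are
$n\ge B/\epsilon$, $\bar c\in[0,B]$, and a set $\cQ$ of $L$-stable laws on
$\Xi^n$ such that
\[
\log|\cQ|\le\epsilon n,\qquad
\max_{q\in\cQ}|c(q)-\bar c|\le\epsilon,\qquad
c_*(\cQ)\le\bar c-Lw+\epsilon .
\]
\end{lemma}

\textsc{Proof:} The mutual information $I$ between $U$ and $X_1^m$ is at most
that between $X_{-\infty}^0$ and $X_1^m$. The latter equals the entropy of
$X_1^m$ minus $mh_P$, and so is $o(m)$. Fix $m$ with
\[
I\le\epsilon m/2,\qquad \E\Phi_U(X_1^m)>0,\qquad
\frac{L\,\E\Phi_U(X_1^m)}{m+1}\ge Lw-\frac\epsilon3 .
\]
Let $g_u=e^{L\Phi_u}/Z_u$, with $Z_u$ chosen to make this a law on $\Xi^m$. It
is $L$-stable, and $\log Z_u=-\E\log g_u(X_1^m)$ lies in $[0,mB]$.

Take an $m$-grid and put $n=s_M$, with $M$ large. For a sequence
$\mathbf u=(u_0,\ldots,u_{M-1})$, let $q_{\mathbf u}$ make the blocks and
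fillers independent, with law $g_{u_j}$ on block $j$ and the uniform law on
each filler. Writing $x^{(j)}$ for the blocks of $x$,
\begin{equation}\label{eq:ticket}
-\log q_{\mathbf u}(x)=\sum_{j<M}\big[\log Z_{u_j}-L\Phi_{u_j}(x^{(j)})\big]
+(n-Mm)\log|\Xi| .
\end{equation}
Define $\bar c$ by $n\bar c=M\,\E\log Z_U+(n-Mm)\log|\Xi|$.

Fix a small $\delta>0$. Call $\mathbf u$ a \emph{partner} of $x$ if the
empirical distribution of the pairs $(u_j,x^{(j)})$ is within $\delta$ of the
law of $(U,X_1^m)$. Call $x$ \emph{typical} if the empirical distribution of
its blocks is within $\delta'$ of $P_m$. We use the covering argument of
rate-distortion theory \cite{CK}. For small $\delta'$ and large $M$, a sequence
of IID copies of $U$ is a partner of any given typical $x$ with probability at
least $e^{-M(I+\delta/2)}$. So the chance that $\lfloor e^{M(I+\delta)}\rfloor$
independent draws all miss $x$ is doubly exponentially small in $M$. Hence some
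list of that length contains a partner for every typical $x$. Delete the
sequences which are partners of no $x$, and let $\cQ$ consist of the laws
$q_{\mathbf u}$ for those that remain.

If $\delta\le\epsilon m/2$, then $\log|\cQ|\le\epsilon n$. Every remaining
$\mathbf u$ has empirical distribution within $\delta$ of the law of $U$, and
each $\Phi_u$ has mean zero. So for small $\delta$, taking expectations in
\eqref{eq:ticket} gives $|c(q_{\mathbf u})-\bar c|\le\epsilon$. If $\mathbf u$
is a partner of $x$ and $\delta$ is small, then \eqref{eq:ticket} and
$n\le M(m+1)$ give
\[
-\frac1n\log q_{\mathbf u}(x)\le
\bar c-\frac MnL\,\E\Phi_U(X_1^m)+\frac\epsilon3\le\bar c-Lw+\frac{2\epsilon}3 .
\]
Finally, $X_1^n$ is typical with probability tending to 1 as $M\to\infty$, and
the loss per symbol never exceeds $B$. $\Box$

\subsection{From Block Laws to Stationary Hypotheses}

The next step strings the laws in $\cQ$ together into hypotheses. Making these
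stationary is delicate. A stationary hypothesis does not know where in its
string it starts, so its likelihood searches over all alignments. It could thus
become good in earnest, rather than lucky. The Kolmogorov property is what shows
that this search gains nothing.

\begin{lemma}\label{lem:lottery}
Let $\cQ$ be a finite set of $L$-stable laws on $\Xi^n$, with $n\ge B/\epsilon$.
Suppose that $|c(q)-\bar c|\le\epsilon$ for all $q\in\cQ$, where
$\bar c\in[0,B]$. For all large $t$ there is a set $H_t$ of $L$-stable
hypotheses, each satisfying Assumption \ref{a:aep}, such that:
\begin{enumerate}
\item[(i)] $\log|H_t|\le(t/n+1)\log|\cQ|$;
\item[(ii)] $|c_s(\theta)-\bar c|\le2\epsilon+\sqrt t/s$ for all
$\theta\in H_t$ and all $s\ge1$;
\item[(iii)] $\limsup_t\min_{\theta\in H_t}\hat c_t(\theta)\le
c_*(\cQ)+\epsilon$ almost surely.
\end{enumerate}
If $P$ is Kolmogorov, each $\theta\in H_t$ can be taken to be a function of a
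stationary finite Markov chain with positive transition probabilities, with
$a(\theta)\le\sqrt t$.
\end{lemma}

\textsc{Proof:} \emph{General $P$.} Take an $n$-grid, and let $N\le t/n+1$ be
the number of its blocks meeting $\{1,\ldots,t\}$. For each
$\sigma=(\sigma_0,\ldots,\sigma_{N-1})\in\cQ^N$, include in $H_t$ the
hypothesis under which blocks and fillers are independent, block $j$ has law
$\sigma_{j\bmod N}$, and the fillers are uniform. Property (i) is immediate.
Assumption \ref{a:aep} follows from the definition of a grid and bounded
convergence.

Of the first $s$ symbols, at most $s/n+n$ lie outside complete blocks, and each
of these costs between $0$ and $B$. Hence
$|c_s(\theta)-\bar c|\le\epsilon+B/n+Bn/s$, which gives (ii) once
$\sqrt t\ge Bn$. For (iii), let each $\sigma_j$ be the law in $\cQ$ that best
fits the observed block $j$. The average loss per symbol on complete blocks
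tends to $c_*(\cQ)$, and the other symbols add at most $B/n+o(1)$.

\emph{Kolmogorov $P$.} Let $N=\lceil t/n\rceil$, and again use one hypothesis
for each $\sigma\in\cQ^N$. Its hidden state is a pair $(i,y)$, consisting of a
phase $i\in\{0,\ldots,Nn-1\}$ and a word $y\in\Xi^n$. The output is letter
number $(i\bmod n)+1$ of $y$. In an \emph{ordinary step} the phase advances by
one, modulo $Nn$, and if the new phase is $jn$ then $y$ is redrawn from
$\sigma_j$. Ordinary steps preserve the distribution
\[
\pi(i,y)=\frac{\sigma_{\lfloor i/n\rfloor}(y)}{Nn}\ \ge\
\pi_*\equiv\frac{e^{-nB}}{Nn}.
\]
Start the chain from $\pi$. At each time, with probability $e^{-\sqrt t}$
\emph{refresh} the state by drawing it anew from $\pi$, and otherwise take an
ordinary step.

Given the phases and refresh times, the output is an independent concatenation
of marginals of laws in $\cQ$. So the hypothesis is $L$-stable. The probability
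of a transition into a state $z$ lies between $e^{-\sqrt t}\pi(z)$ and
$\pi(z)/\pi_*$, and therefore
\begin{equation}\label{eq:mult}
e^{-\sqrt t}f_\theta(x)f_\theta(x')\le f_\theta(xx')\le
\pi_*^{-1}f_\theta(x)f_\theta(x').
\end{equation}
Since $\log\pi_*^{-1}=O(\log t)$, we have $a(\theta)\le\sqrt t$ for large $t$.
This gives Assumption \ref{a:aep}. By \eqref{eq:bias}, (ii) will follow from
$|c(\theta)-\bar c|\le2\epsilon$.

Keeping only the hidden paths that start in phase $0$ and never refresh,
\[
f_\theta(x_1^{jn})\ge\frac{(1-e^{-\sqrt t})^{jn}}{Nn}
\prod_{l<j}\sigma_{l\bmod N}\big(x_{ln+1}^{ln+n}\big).
\]
Taking logarithms and expectations, and letting $j\to\infty$, gives
$c(\theta)\le\bar c+2\epsilon$ for large $t$. Taking $j=N$ and the best-fitting
$\sigma$ gives (iii), because
$f_\theta(x_1^t)\ge f_\theta(x_1^{Nn})$ and the successive $n$-blocks of a
mixing process form an ergodic sequence.

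It remains to bound $c(\theta)$ from below. Let $r=\lfloor t^{1/4}\rfloor$. For
each initial phase $i$, run the chain for $r$ steps with no refresh. Let $S_i$
be the sum of the log-probabilities it assigns to the complete blocks of
$X_1^r$. Then $S_i\ge-Br$, and $-\E S_i\ge r(\bar c-\epsilon)-O(1)$. A refresh
occurs within $r$ steps with probability at most $re^{-\sqrt t}$, which is less
than $e^{-Br}$ for large $t$. So
\[
f_\theta(X_1^r)\le\max_ie^{S_i}+re^{-\sqrt t}\le2\max_ie^{S_i}.
\]
There are only $O(r^4)$ phases. By Lemma \ref{lem:K},
$\E\max_i|S_i-\E S_i|=o(r)$, uniformly in $\sigma$. Hence
$c_r(\theta)\ge\bar c-\epsilon-o(1)$. Now apply the upper bound in
\eqref{eq:mult} to consecutive windows of length $r$:
\[
c(\theta)\ge c_r(\theta)-r^{-1}\log\pi_*^{-1}\ge\bar c-\epsilon-o(1).
\]
For large $t$ this exceeds $\bar c-2\epsilon$, for every $\sigma$. $\Box$

\subsection{Failure of Convergence}

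\textsc{Proof of Theorem \ref{thm:fail}:} I prove the theorem with $v(P)$
replaced by any advantage $w$ that $P$ offers.

Apply Lemma \ref{lem:tickets} with tolerances $\epsilon_k\to0$, obtaining
$n_k$, $\bar c_k$ and $\cQ_k$. After passing to a subsequence, we may suppose
that $\bar c_k\to\bar c$, and that $\epsilon_k$ and $|\bar c_k-\bar c|$ are less
than $\epsilon/10$ for all $k$.

\emph{The best hypothesis.} The uniform mixture $\bar q$ of $\cQ_1$ satisfies
\[
c(\bar q)\le c_*(\cQ_1)+\epsilon_1<\bar c-Lw+\epsilon/2 .
\]
Any single $q\in\cQ_1$ has $c(q)>\bar c-\epsilon/5>\bar c-Lw+\epsilon/2$. By
continuity, some mixture $q_0$ of $\bar q$ and $q$ has
$c(q_0)=\bar c-Lw+\epsilon/2$. Apply Lemma \ref{lem:lottery} to $\{q_0\}$ with
tolerance $\epsilon_1$, for any one large $t$. This gives a hypothesis
$\theta_0$ with
\begin{equation}\label{eq:best}
\bar c-Lw+0.3\,\epsilon\le c(\theta_0)\le\bar c-Lw+0.7\,\epsilon .
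\end{equation}

\emph{Its rivals.} Let $H_t^k$ be the sets which Lemma \ref{lem:lottery} builds
from $\cQ_k$. Choose increasing times $t_k\ge n_k$ so large that $H_t^k$ is
defined for all $t\ge t_k$, and
\[
\Pr\Big(\min_{H_t^k}\hat c_t>c_*(\cQ_k)+2\epsilon_k\ \text{ for some }t\ge t_k\Big)
\le2^{-k}.
\]
Put $H_t=H_t^k$ for $t_k\le t<t_{k+1}$. Let $\Theta$ be the disjoint union of
$\{\theta_0\}$ and the sets $H_t$, $t\ge t_1$. Then $\log|H_t|=o(t)$, and by
Borel-Cantelli
\begin{equation}\label{eq:luck}
\limsup_{t\to\infty}\ \min_{\theta\in H_t}\hat c_t(\theta)\le\bar c-Lw
\quad\text{almost surely.}
\end{equation}
On the other hand, by (ii) every rival has $c(\theta)\ge\bar c-0.3\,\epsilon$.
By \eqref{eq:best}, $c(\theta)-c(\theta_0)\ge Lw-\epsilon$.

\emph{The prior.} Choose non-decreasing positive integers $\Lambda_s\to\infty$,
with $\Lambda_1=1$ and $\Lambda_s=O(\log s)$, growing so slowly that
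$\max_{t\le s\Lambda_s}\log|H_t|=o(s)$. Set
\[
G_s=\{\theta_0\}\cup\bigcup_{t\le s\Lambda_s}H_t .
\]
Let $s(t)$ be the largest $s$ with $s\Lambda_s\le t$. Give $\theta_0$ mass
$1/2$. Share the rest among the sets $H_t$ in proportion to
\[
t^{-2}\exp\Big\{-s(t)\sqrt{\Lambda_{s(t)}}\Big\},
\]
and uniformly within each $H_t$. Since
$s(t)\sqrt{\Lambda_{s(t)}}\le t/\sqrt{\Lambda_{s(t)}}$, every member of $H_t$
has prior mass $e^{-o(t)}$.

This prior is admissible. First, $\Pi_0(G_s^c)=O(e^{-s\sqrt{\Lambda_s}})$.
Second, $|G_s|=e^{o(s)}$. Third, if $\theta\in G_s$ was built from $\cQ_k$, then
(ii) gives
\[
|c_s(\theta)-c(\theta)|\le4\epsilon_k+\sqrt{\Lambda_s/s}.
\]
Each $k$ contributes only finitely many hypotheses, for each of which
$c_s\to c$, so the convergence is uniform on $G_s$. If $P$ is Kolmogorov, then
$\sup_{G_s}a=O(\sqrt{s\Lambda_s})=o(s)$, and the prior is regular.

\emph{The posterior.} Let $\theta_t$ minimize $\hat c_t$ on $H_t$. Then
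\[
\Pi_t(\theta_0)\le\Pi_0(\theta_t)^{-1}
\exp\big\{-t\big(\hat c_t(\theta_0)-\hat c_t(\theta_t)\big)\big\}.
\]
By \eqref{eq:best}, \eqref{eq:luck} and Assumption \ref{a:aep}, this is almost
surely at most $\exp\{-t(0.3\,\epsilon-o(1))\}$. $\Box$

\emph{Remark:} The sets $G_s$ are finite and increase to $\Theta$. The prior
therefore satisfies every assumption of \cite{Shalizi} other than the sixth.

\subsection{The Two Characterizations}

\textsc{Proof of Theorem \ref{thm:main}:} The three inequalities follow, in
order, from Lemma \ref{lem:vb}, Theorem \ref{thm:fail} and Theorem
\ref{thm:ldp}. Theorems \ref{thm:egorov} and \ref{thm:ldp} show that (a)
implies (b) and (c), and (c) implies (d).

If (a) fails, then $v(P)\ge\bd(P)>0$, and the prior of Theorem \ref{thm:fail}
violates (d). It also violates (b). Indeed, the hypothesis $\theta_t$ in that
proof has prior mass $e^{-o(t)}$, while (ii) and \eqref{eq:luck} give
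$c_t(\theta_t)-\hat c_t(\theta_t)\ge Lv(P)-o(1)$. The statement about
Kolmogorov sources follows from the last sentence of Theorem \ref{thm:fail},
since regular priors are admissible. $\Box$

\emph{Remark:} Neither constant in
$L\,\bd\le\mathcal{E}_L\le2L\,\bd$ can be improved. Take an ergodic binary
source of zero entropy with $P(X_0=1)=\alpha$, such as a coding of an
irrational rotation. Its past determines its future, so
$v(P)=2\alpha(1-\alpha)$. Comparison with the constant process gives
$\bd(P)\le\alpha$. Hence $\mathcal{E}_L/(L\,\bd)\to2$ as $\alpha\to0$.

When $\alpha=1/2$, every word is at expected $\rho_t$-distance $1/2$ from
$X_1^t$. So $|\hat c_t-c_t|\le L/2$ for every hypothesis, and the proof of
Theorem \ref{thm:ldp} gives $\mathcal{E}_L\le L/2$. Also $\bd(P)=1/2$, because
the only stationary coupling of a zero-entropy process with a Bernoulli process
is the independent one \cite{Furstenberg}. Thus $\mathcal{E}_L=L\,\bd$.

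\medskip
\textsc{Proof of Theorem \ref{thm:K}:} Let $P$ be Kolmogorov and let the model
have order $k$. Up to a bounded initial term, $\log f_\theta(X_1^t)$ is a sum of
functions of $k+1$ consecutive symbols, each bounded by $B$. Apply Lemma
\ref{lem:K} to one point from each set in a cover of $G_t$. This gives
\eqref{eq:ulln} with $0$ in place of $\Delta$. The proof of Theorem
\ref{thm:ldp} then gives (c), and hence (d).

Now suppose that the tail field $\mathcal{T}$ is not trivial. It is
shift-invariant, and it cannot be independent of every cylinder. So for some
word $y$, of length $k$ say,
\[
\zeta\equiv\E\big|P(X_1^k=y\mid\mathcal{T})-P_k(y)\big|>0 .
\]
For $m$ a multiple of $k$, cut $x\in\Xi^m$ into consecutive $k$-blocks
$x^{[j]}$. Let $U_j$ be the sign of $P(X^{[j]}=y\mid X_{-\infty}^0)-P_k(y)$,
and put
\[
\Phi_u(x)=\sum_ju_j\big(\mathbf 1\{x^{[j]}=y\}-P_k(y)\big).
\]
These functions are centered and 1-Lipschitz. Since $\mathcal{T}$ is contained
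in $\sigma(X_{-\infty}^0)$, Jensen's inequality gives
$\E\Phi_U(X_1^m)\ge m\zeta/k$. So $P$ offers the advantage $\zeta/k$, and the
laws $g_u$ of Lemma \ref{lem:tickets} are products over blocks of length $k$.

Run the proof of Theorem \ref{thm:fail} with the first construction of Lemma
\ref{lem:lottery}. Every rival is then a Markov chain of order $k$, and
$\theta_0$ is a Markov chain of order $n_1$. The model has bounded order and
violates (d), and hence (c). $\Box$

\subsection{Application of the Results to the Examples}

Under the even process, the hidden Markov model of \S\ref{sec:examples} obeys
the large deviations principle of Theorem \ref{thm:ldp}. No deviation
inequality for the source is needed, and the sieve does not depend on its
entropy rate. The same prior works for every other Bernoulli source on the same
alphabet.

For the autoregressive model, the posterior concentrates exponentially fast on
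the hypotheses with nearly the smallest expected Gaussian log loss. This holds
for every linear process, including those with long memory and with no moments
beyond the second. It holds equally for every square-integrable stationary
function of IID innovations.

Random walk in random scenery lies between the two dividing lines. Every
admissible prior of bounded order converges on it. Yet there is a regular prior
on stationary hidden Markov processes which converges on every Bernoulli source,
and which on this source almost surely discards its best hypothesis at an
exponential rate.

\section{Discussion}

For models with bounded influence, the results answer the questions from
\cite{Shalizi} with which the paper began. An entropy condition can replace the
assumption on convergence times exactly when the data are Bernoulli. For such
data, conditions on the prior alone are enough. And for such data, the
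information gained per observation is a sample quantity whose vanishing
certifies convergence. Theorems \ref{thm:egorov}--\ref{thm:check} never use the
normalization of $f_\theta$, so they apply equally to exponential weighting
with other losses.

The certificate presupposes that the source is Bernoulli, and no consistent test
can check this over all ergodic sources \cite{OW}. The presupposition is
nonetheless a familiar one. It is made whenever the data are thought of as the
output of a time-invariant mechanism driven by independent shocks.

Shalizi also suggested that a posterior spread over many wrong hypotheses might
predict better than any one of them. For Bernoulli data and admissible priors,
Theorem \ref{thm:ldp} rules out any such gain in average log loss. For every
other finite-alphabet source a gain is possible: under the prior of Theorem
\ref{thm:fail}, the mixture beats the best hypothesis by a fixed amount per
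observation. The same lucky hypotheses that improve the predictions ruin the
inference.

Three limitations should be noted. First, bounded influence is a real
restriction. The family of all strictly positive Markov chains does not satisfy
it with a single constant, though the same chains observed through a fixed
noisy channel do. Second, the theorems give exponential rates for fixed sets of
hypotheses, but no contraction rates for shrinking ones. Third, the restriction
to Kolmogorov sources in the last sentence of Theorem \ref{thm:main} cannot
simply be dropped. The sample paths of a periodic source are shifts of one
another, so on such a source $\hat c_t-c_t=O((1+a)/t)$, and every regular prior
converges. It remains open to describe all the sources with non-trivial tail
for which this happens.

\appendix
\section{Three Lemmas from Ergodic Theory}

All three lemmas concern the finite case, and their proofs adapt standard
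arguments \cite{Ornstein,Shields}.

\begin{lemma}\label{lem:vb}
For every $m$, $\bd(P)\le v_m+1/m$. Hence $\bd(P)\le v(P)$.
\end{lemma}

\textsc{Proof:} Let $(s_j)_{j\in\mathbb Z}$ be a stationary renewal process,
independent of $X$, whose gaps are $m$ or $m+1$ with equal probability. For
each $j$, take an optimal coupling of
$P(X_{s_j+1}^{s_j+m}\in\cdot\mid X_{-\infty}^{s_j})$ with $P_m$. Using fresh
randomness, draw $Y_{s_j+1}^{s_j+m}$ from the conditional law of its second
coordinate, given that the first is $X_{s_j+1}^{s_j+m}$. Put a fixed symbol in
the remaining positions.

Given the renewal process, $X_{-\infty}^{s_j}$ and the earlier blocks of $Y$,
the new block of $Y$ has law $P_m$. So the blocks of $Y$ are IID and
independent of the renewal process. Thus $Y$ is a function of an irreducible
aperiodic finite Markov chain, and is Bernoulli \cite{FO}. The pair $(X,Y)$ is
stationary, and $\Pr(X_0\ne Y_0)\le v_m+1/m$. $\Box$

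\begin{lemma}\label{lem:grid}
For every $m$ there is an $m$-grid.
\end{lemma}

\textsc{Proof:} Choose the gaps by fair coin tosses, independently of $X$. Fix
$N$, and at each time $u\in[s_j,s_{j+1})$ record the pair $(j\bmod N,\,u-s_j)$.
These pairs form an irreducible finite Markov chain. It is aperiodic, since it
has cycles of lengths $Nm$ and $Nm+1$. Its stationary version is therefore
mixing, and its product with $X$ is ergodic.

The ergodic theorem now gives the convergence of block frequencies along each
residue class modulo $N$. This remains true after conditioning on the initial
state $(0,0)$, which has positive probability. There are only countably many
$N$, and $s_j/j\to m+\frac12$ almost surely. By Fubini's theorem, almost every
choice of gaps is a grid. $\Box$

\begin{lemma}\label{lem:K}
Let $P$ be Kolmogorov. Fix $n$, $D$ and a sequence $M_r=e^{o(r)}$. For each
$r$, let $\mathcal S_r$ be a set of at most $M_r$ sums of the form
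\[
S=\sum_{s=0}^{r-1}\phi_s(X_{s+1}^{s+n}),\qquad|\phi_s|\le D .
\]
Then $r^{-1}\max_{S\in\mathcal S_r}|S-\E S|\to0$ almost surely. It also tends to
zero in mean, uniformly over the choice of the sets $\mathcal S_r$.
\end{lemma}

\textsc{Proof:} Put
\[
V_s=D\sum_{y\in\Xi^n}\big|P(X_{s+1}^{s+n}=y\mid X_{-\infty}^{s-g})-P_n(y)\big| .
\]
By reverse martingale convergence and the triviality of the tail, we can fix
$g$ so that $\E V_0\le\epsilon$. Write
$\xi_s=\phi_s-\E[\phi_s\mid X_{-\infty}^{s-g}]$. Then
\[
|S-\E S|\le\Big|\sum_{s<r}\xi_s\Big|+\sum_{s<r}V_s .
\]
The second sum is the same for every $S$. Divided by $r$, it has mean at most
$\epsilon$, and it converges to that mean almost surely.

Along each residue class of $s$ modulo $g+n$, the $\xi_s$ are martingale
differences bounded by $2D$. Azuma's inequality therefore gives
\[
\Pr\Big(\Big|\sum_{s<r}\xi_s\Big|>\epsilon r\Big)\le
2(g+n)\exp\Big\{-\frac{\epsilon^2r}{8D^2(g+n)^2}\Big\}.
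\]
This remains summable after multiplication by $M_r$, and it does not depend on
$\mathcal S_r$. Since $|S-\E S|\le2Dr$ and $\epsilon$ is arbitrary, both claims
follow. $\Box$

\end{document}
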